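# THE LEADING ERROR OF A POWER PENALTY SCHEME FOR DOUBLE OBSTACLE PROBLEMS WITH ARBITRARY CONTACT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the leading error term of the standard difference scheme, with or without a power penalty, for the double obstacle problem for the Laplacian in dimension $d\ge2$. The data are smooth, the obstacles are separated, and the solution is smooth and unconstrained near the fixed boundary. Neither regularity of the free boundary nor strict complementarity is assumed. Suppose that the mesh size $h$, the penalty parameter $\lambda$ and the penalty power $1/k$ satisfy $\lambda^{-k}/h^2\to M<\infty$. We prove that, for almost every orientation of the grid, the error divided by $h^2$ converges. The limit is described by a Dynkin game with an explicit payoff on the regular free boundary and optional stopping at singular and degenerate contact points. This justifies Richardson extrapolation when $h$ and $\lambda$ are refined together. The limit need not be the sum of a mesh term and a penalty term.

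## 1. Introduction

We study the numerical error in the following problem on a bounded domain $\Omega\subset\mathbb R^d$, $d\ge2$.

**Problem 1.** *Find $u$, with prescribed values on $\partial\Omega$, such that*
$$\max\{\min\{-\Delta u-b,\;u-f\},\;u-g\}=0\quad\text{in }\Omega .$$

Central differences with mesh size $h$ turn Problem 1 into a discrete double obstacle problem with an M-matrix. Zhang, Yang and Wang [20] solve such problems by penalizing both obstacles with a power $1/k$ and a parameter $\lambda$, as was done for one obstacle in [19]. They prove that, for a fixed matrix, the penalty error is $O(\lambda^{-k})$. In a computation this error is combined with that of the grid. The leading term of the combined error determines how $\lambda$ should be matched to $h$, and whether extrapolation works.

The published estimates known to us in several dimensions give orders of convergence only. For almost second order maximum norm estimates, see [2, 14, 15]. Howison, Reisinger and Witte [10] derive the leading error of the linear penalty for American options by formal matched asymptotics, and they extrapolate numerically with $h\sim\lambda^{-1/2}$. Dupuis and Wang [7] find the exact coefficient for the time discretization of a one-dimensional stopping problem. They ask whether such a coefficient can be found when the state is discretized too.

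There are two difficulties. First, the free boundary cuts the grid irregularly, so the error near it oscillates at order $h^2$. Second, smooth data do not give a smooth free boundary. There may be cusps, infinitely many contact components and Cantor sets of singular points [18]. Without strict complementarity, any compact subset of $\Omega$ can be a contact set.

Our main result, Theorem 5.1, covers all these cases. Under assumption (A) below, for almost every orientation of the grid and for $\lambda^{-k}/h^2\to M<\infty$, the computed solution satisfies
$$U=u+h^2W+o(h^2)$$
locally uniformly off the contact set, and in $L^p(\Omega)$ for every $p<\infty$. Off the contact set, $-\Delta W=\frac1{12}\sum_i\partial_i^4u$. At a regular point of the lower free boundary, with normal $\nu$ and multiplier $\mu=-\Delta f-b>0$,
$$W=-\frac{\mu}{24}\sum_i\nu_i^4-\frac{M\mu^k}{k+1}.$$
For $k=1$ the last term has the factor $1/2$ predicted in [10]. Singular and degenerate contact points act as obstacles for $W$, so the error itself solves a double obstacle problem. We formulate that problem as a Dynkin game.

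Inequality constraints on weakly active sets also occur in Mignot's directional derivative of the obstacle problem [13]. That theory does not give the present limit, because the truncation error is of order one at the free boundary. Our use of irrational normals follows the homogenization of oscillating boundary data, as in [8]. Lemma 3.1 tracks the quadratic part of the solution across scales, as in [1]. The main tool is an extension of grid functions which preserves the sign of the Laplacian. It allows the scheme to be analysed along Brownian paths.

Section 2 introduces the scheme and the limit problem. Section 3 constructs the extension and bounds the error. Section 4 treats individual contact points, and Section 5 proves the main theorem. Examples and conclusions are in Sections 6 and 7.

The following assumption is in force throughout.

**(A)** $\Omega$ is a box or a bounded smooth domain, $b,f,g\in C^\infty(\mathbb R^d)$, and $f<g$ on $\overline\Omega$. Moreover, $f<u<g$ on $\partial\Omega$, and $u$ extends smoothly across $\partial\Omega$.

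The smooth extension exists automatically when $\partial\Omega$ and the boundary values are smooth. We fix an extension of $u$ which has compact support and is smooth off the contact set.

## 2. Penalty approach

We choose coordinates along the axes of the grid. The grid is then a translate of $h\mathbb Z^d$, and the translation may depend arbitrarily on $h$. A node is *interior* if it and its $2d$ neighbours lie in $\overline\Omega$. Let $\Delta_h$ be the $(2d+1)$-point Laplacian, let $[t]_\pm=\max\{\pm t,0\}$, and fix $k>0$.

**Problem 2.** *Find a grid function $U$ which equals $u$ at the non-interior nodes and satisfies*
$$-\Delta_hU-b-\lambda[U-f]_-^{1/k}+\lambda[U-g]_+^{1/k}=0\tag{1}$$
*at the interior nodes.*

We allow $\lambda=\infty$, meaning Problem 1 with $\Delta_h$ in place of $\Delta$. The solution exists [5, 20], and it is unique by the discrete maximum principle. Other boundary treatments are discussed in Remark 1. Throughout, $h\to0$ along a sequence and
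$$\lambda^{-k}/h^2\to M\in[0,\infty).\tag{2}$$

Put $e=U-u$, and $m=-\Delta_hU-b$ at the interior nodes. Then
$$[U-f]_-=\lambda^{-k}[m]_+^k,\qquad [U-g]_+=\lambda^{-k}[m]_-^k .\tag{3}$$
Also $U\le f$ where $m>0$, and $U\ge g$ where $m<0$. A positive maximum of $m$ occurs at a minimum of $U-f$, where $m\le-\Delta_hf-b$. A negative minimum is treated in the same way. Hence $|m|\le C$ and $f-Ch^2\le U\le g+Ch^2$.

We write $\hat x$ for any node within $2\sqrt d\,h$ of $x$. The set of points within this distance of a node with $m>0$ is denoted by $Z_h$.

### 2.1. The contact set

Let $\Lambda_f=\{u=f\}\cap\Omega$, $\Lambda_g=\{u=g\}\cap\Omega$, $\Lambda=\Lambda_f\cup\Lambda_g$ and $D=\Omega\setminus\Lambda$. Let $\mu$ be a smooth compactly supported function equal to $-\Delta f-b$ near $\Lambda_f$ and to $-\Delta g-b$ near $\Lambda_g$. The change $(u,b,f,g)\mapsto(-u,-b,-g,-f)$ exchanges the obstacles, so we state local facts for the lower one only.

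We have $u\in C^{1,1}$ and $\mu\ge0$ on $\Lambda_f$. Near $\Lambda_f$ the function $v=u-f\ge0$ solves $\Delta v=\mu1_{\{v>0\}}$. We use Caffarelli's theory [6, 16], in the form for variable right-hand sides given in [4, 9]. If $x_0\in\partial\Lambda_f$ and $\mu(x_0)>0$, then $r^{-2}v(x_0+ry)$ has a limit as $r\to0$, and there are two cases.

- The limit is $\frac12\mu(x_0)[\nu\cdot y]_+^2$ with $|\nu|=1$, and $x_0$ is called *regular*. Near $x_0$ the free boundary is smooth, $v$ is smooth up to it [11], and $v$ is comparable to $\operatorname{dist}(\cdot,\Lambda_f)^2$.
- The limit is a quadratic polynomial, and $x_0$ is called *singular*. We call it *flat*, with normal $\pm\nu$, if the polynomial is $\frac12\mu(x_0)(\nu\cdot y)^2$. The singular points lie on countably many $C^1$ hypersurfaces. Those which are not flat lie on countably many $C^1$ manifolds of dimension at most $d-2$, so they form a polar set.

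Let $\Gamma$ be the set of regular points of both obstacles. Let $\Lambda^\circ$ be the interior of $\Lambda\cap\{\mu\ne0\}$, and put
$$S=\Lambda\setminus(\Lambda^\circ\cup\Gamma),\qquad S_f=S\cap\Lambda_f,\qquad S_g=S\cap\Lambda_g .$$
The compact set $S$ consists of the singular points and the *degenerate* contact points, where $\mu=0$. With $\mu^\circ=\mu1_{\Lambda^\circ}$ we have $-\Delta u=b+\mu^\circ$ almost everywhere in $\Omega$.

The following compactness statement is part of the same theory [4, 6, 11, 16].

**Lemma 2.1.** *Let $v_j\ge0$ solve $\Delta v_j=q_j1_{\{v_j>0\}}$ in balls exhausting $\mathbb R^d$, with $v_j(0)$ and $D^2v_j$ bounded. Suppose that $q_j$ tends to a positive constant in $C^\infty_{\rm loc}$. Then a subsequence converges in $C^1_{\rm loc}$ to a convex solution $v_\infty$, and the contact sets converge locally in measure.*

*Either $v_\infty$ is a quadratic polynomial whose zero set has measure zero, or $\{v_\infty=0\}$ has interior points and a smooth boundary. In the latter case, on each bounded set and for large $j$, all free boundary points of $v_j$ are regular. The free boundaries, and the restrictions of $v_j$ to $\{v_j>0\}$, then converge with all derivatives.*

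### 2.2. The limit problem

Let $\Phi$ be the fundamental solution of $\Delta$, and put
$$T=\frac1{12}\sum_i\partial_i^4,\qquad \Theta=\Phi*Tu .$$
The function $\Theta$ is smooth in $D$ and solves $\Delta\Theta=Tu$ there. Since $u$ is piecewise smooth near $\Gamma$, it has a continuous limit from $D$ on $\Gamma$, and this defines $\Theta$ on $\Gamma$. For $x\in S$ put $\Theta(x)=\lim_{r\to0}\Theta*\varphi_r(x)$, where $\varphi_r$ is a radial mollifier supported in $B_r$. Lemma 3.2 shows that this limit exists and that $\Theta$ is bounded. Define
$$\gamma=-\frac\mu{24}\sum_i\nu_i^4-\frac{M}{k+1}|\mu|^k\operatorname{sgn}\mu\ \text{ on }\Gamma,\qquad \gamma=0\ \text{ on }S\cup\partial\Omega .\tag{4}$$

Let $X$ be Brownian motion with generator $\Delta$, and let
$$\zeta=\inf\{t>0:X_t\in\Lambda^\circ\cup\partial\Omega\}.$$
A path started in $D\cup S$ almost surely stays there before $\zeta$, and $X_\zeta\in\Gamma\cup S\cup\partial\Omega$. Let $\mathcal T_f$ be the set of stopping times $\sigma\le\zeta$ with $X_\sigma\in S_f$ on $\{\sigma<\zeta\}$. Define $\mathcal T_g$ in the same way.

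**Problem 3.** *For $x\in D\cup S$, find*
$$W(x)=\sup_{\sigma\in\mathcal T_f}\ \inf_{\tau\in\mathcal T_g}\ \mathbb E_x\big[(\gamma+\Theta)(X_{\sigma\wedge\tau})\big]-\Theta(x).\tag{5}$$

The terms with $\Theta$ give a meaning to the running reward $\int Tu(X_t)\,dt$ where $D^4u$ is unbounded. The value does not depend on the extension of $u$. If $S$ is empty, (5) is the solution of a linear Dirichlet problem. On $\Lambda^\circ$ we put $W=-M|\mu|^k\operatorname{sgn}\mu$.

A regular or flat singular point is *resonant* if its normal is parallel to a vector of $\mathbb Z^d$. Start $X$ uniformly in $\Omega$, and let $\mathfrak m$ be the sum of the law of $X_\zeta$ and the law of the first point of the path in $\Lambda\cup\partial\Omega$. Our condition on the grid is the following.

**(N)** The set of resonant points is $\mathfrak m$-null.

For example, (N) holds if the resonant regular points have zero surface measure and the resonant singular points form a polar set.

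The measure $\mathfrak m$ is finite and does not depend on the grid. Only countably many directions can therefore be the normal on a set of positive $\mathfrak m$-measure. Hence, **for any data satisfying (A), condition (N) holds for almost every orientation of the grid**. In the plane it holds for all but countably many orientations.

## 3. Error estimate

### 3.1. Singular integrals over the contact set

Call a solution $v\ge0$ of $\Delta v=q1_{\{v>0\}}$ in $B_1$ *normalized* if $q(0)=1$, $\frac12\le q\le2$, and $D^2v$ and the derivatives of $q$ obey fixed bounds.

**Lemma 3.1.** *For every $\eta>0$ there is $\theta>0$ with the following property. If $v$ is normalized, $0<r<s\le\theta$, and $|\{v=0\}\cap B_t|\le\theta t^d$ for all $t\in[r,s]$, then*
$$\int_{\{v=0\}\cap(B_s\setminus B_r)}|y|^{-d}\,dy\le\eta .$$

*Proof.* Let $Q(t)$ be the trace-free part of the mean of $D^2v$ over $B_t$, plus $I/d$, plus $\int_{B_t}(q-1)D^2\Phi$. The last term is $O(t)$, and $\operatorname{tr}Q=1$.

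For $t<t'$, the function $\Phi*(1_{B_t}/|B_t|-1_{B_{t'}}/|B_{t'}|)$ vanishes outside $B_{t'}$. The trace-free part of its Hessian is $D^2\Phi$ on the annulus and zero in $B_t$. Integrating this Hessian against $\Delta v$ and integrating by parts gives, for almost every $t$,
$$Q'(t)=\frac{c_d}{t^d}\int_{\{v=0\}\cap\partial B_t}q\,(I-d\,\omega\omega^\top),\qquad \omega=\frac y{|y|},\quad c_d=\frac1{|\partial B_1|}.$$

Fix a small $a>0$. There is $\theta_1>0$ such that, if $t\le\theta_1$, $v(0)\le\theta_1t^2$ and $|\{v=0\}\cap B_t|\le\theta_1t^d$, then
$$Q(t)\ge-a^2I,\qquad \omega^\top Q(t)\,\omega\le a^2\ \text{ on }\{v=0\}\cap\partial B_t .$$
Indeed, by Lemma 2.1, any limit of such functions $t^{-2}v(ty)$ as $\theta_1\to0$ has a convex contact set which contains $0$ and is null in $B_1$. The limit is therefore a nonnegative homogeneous quadratic, and its Hessian is the limit of $Q(t)$.

For these radii, Jensen's inequality and $\operatorname{tr}Q=1$ give
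$$d\,\omega^\top\exp(-Q/a)\,\omega-\operatorname{tr}\exp(-Q/a)\ge d\exp(-a)-(d-1)\exp(a)-\exp\Big(-\frac1{ad}\Big)\ge\frac12 .$$
Consequently
$$\frac{\mathrm d}{\mathrm dt}\operatorname{tr}\exp(-Q/a)\ge\frac{c_d}{4a}\int_{\{v=0\}\cap\partial B_t}|y|^{-d}.$$
The trace lies between $0$ and $2d$. Thus, for $\theta\le\theta_1$, the radii with $v(0)\le\theta_1t^2$ contribute at most $Ca$ to the integral.

Any other sphere which meets $\{v=0\}$ has $\theta_1t^2<v(0)\le Ct^2$. These radii contribute at most $C\theta\log(C/\theta_1)$. Choose first $a$ and then $\theta$. $\square$

Put $\delta(x,t)=t^{-d}\int_{B_t(x)}|\mu^\circ|$. A sequence $(x_j,r_j)$ with $x_j\to x_0\in S$ and $r_j\to0$ is *sparse* if
$$\lim_{s\to0}\ \limsup_{j\to\infty}\ \sup_{r_j\le t\le s}\delta(x_j,t)=0 .$$
This always holds when $x_0$ is degenerate. If the sequence is not sparse, Lemma 2.1 gives $c>0$, a subsequence and radii $t_j\to0$ such that
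$$\Lambda^\circ\cap B_{t_j}(x_j)\text{ contains a ball of radius }ct_j,\qquad S\cap B_{2t_j}(x_j)=\emptyset .\tag{6}$$
In particular, every such sequence with $x_j\in S$ is sparse.

**Lemma 3.2.** *The functions $\Theta*\varphi_r$, $0<r\le1$, are uniformly bounded. Along a sparse sequence, $\Theta*\varphi_{r_j}(x_j)$ and $D^2u*\varphi_{r_j}(x_j)$ have limits which depend only on $x_0$. In particular, $\Theta$ is well defined on $S$, and its restriction to $S$ is continuous.*

*Proof.* Both $\Theta$ and the entries of $D^2u$ are obtained from $\Delta u$ by smooth even Fourier multipliers of degree zero. Such an operator is a multiple of the identity plus a singular integral, whose kernel $\kappa$ is even, homogeneous of degree $-d$, and of mean zero on spheres. After mollification at scale $r$, the kernel of the whole operator is
$$\kappa1_{\{|y|>r\}}+O\big(r(r+|y|)^{-d-1}\big).$$
The function $\Delta u+\mu^\circ$ is smooth and compactly supported. The error kernel applied to $\mu^\circ$ is bounded, and it tends to zero along sparse sequences. It remains to study
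$$H(x;r,s)=\int_{r<|y|<s}\kappa(y)\mu^\circ(x+y)\,dy .$$

We claim that
$$|H(x;r,s)|\le C(s+|\mu(x)|).\tag{7}$$
Put $\ell=c|\mu(x)|$ with a small fixed $c$. For $|y|\ge\ell$ we have $|\mu(x+y)|\le C|y|$, so these radii contribute $O(s)$.

If $B_\ell(x)$ meets $\Lambda$, say in $\Lambda_f$, then $\tilde v(y)=v(x+\ell y)/(\mu(x)\ell^2)$ is normalized, by the local $C^{1,1}$ estimate [6]. We must bound the integrals of $\kappa q1_{\{\tilde v=0\}}$ over annuli in $B_1$. Take $\theta$ from Lemma 3.1 with $\eta=1$, and a small fixed $r_0\le\theta$. Let $t_*$ be the largest $t\le r_0$ with $|\{\tilde v=0\}\cap B_t|\ge\theta t^d$, allowing $t_*=0$.

The radii above $r_0$ contribute $O(1)$. So do those between $t_*$ and $r_0$, by Lemma 3.1. If $t_*>0$ and $r_0$ is small enough, Lemma 2.1 shows that $t_*^{-1}\{\tilde v=0\}$ is a smooth domain in $B_2$, with uniform bounds. Truncated integrals of $\kappa$ over such a domain are uniformly bounded, because $\kappa$ integrates to zero on hemispheres [12]. Since $q$ is Lipschitz, (7) follows, and with it the first assertion.

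Along a sparse sequence,
$$\lim_{s\to0}\limsup_j|H(x_j;r_j,s)|=0 .$$
This follows from (7) if $\mu(x_0)=0$, and from Lemma 3.1 otherwise. For fixed $s$, the function $H(\cdot\,;s,\infty)$ is continuous. Hence $\lim_{s\to0}H(x_0;s,\infty)$ exists and equals $\lim_jH(x_j;r_j,\infty)$. For the continuity on $S$, take $x_j\in S$ and choose $r_j$ so small that $\Theta*\varphi_{r_j}(x_j)-\Theta(x_j)\to0$. $\square$

### 3.2. Extension of grid functions

Let $\beta\ge0$ be the centred tensor product cubic B-spline, which is supported in $[-2,2]^d$. For smooth $\phi$, summation over the nodes gives
$$\sum_z\phi(z)\beta\Big(\frac{x-z}h\Big)=\phi(x)+\frac{h^2}6\Delta\phi(x)+O(h^3).\tag{8}$$
Define
$$K=\Phi*\Delta_1\beta,\qquad I_h\phi(x)=\sum_z\phi(z)K\Big(\frac{x-z}h\Big).$$
Taylor's formula gives $K=T\Phi+O(|y|^{-d-4})=O(|y|^{-d-2})$ at infinity. The Fourier transform of $K$ is that of $\beta$ multiplied by $|\xi|^{-2}\sum_i4\sin^2(\xi_i/2)$. By Poisson summation, $I_h$ therefore reproduces affine functions. Summation by parts gives
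$$\Delta I_h\phi(x)=\sum_z\Delta_h\phi(z)\,\beta\Big(\frac{x-z}h\Big).$$

Now set
$$\Theta_h=\frac{I_hu-u}{h^2}+\frac b6,\qquad Y_h=\frac{I_hU-u}{h^2}+\frac b6=\frac{I_he}{h^2}+\Theta_h .$$
The function $Y_h$ is locally $C^{1,1}$. In $\Omega_h=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>4\sqrt d\,h\}$, (8) gives
$$\Delta Y_h=h^{-2}(\mu^\circ-\tilde m)+O(h),\qquad \tilde m(x)=\sum_zm(z)\beta\Big(\frac{x-z}h\Big).\tag{9}$$
Note that $\tilde m\le0$ outside $Z_h$.

**Lemma 3.3.** *The functions $\Theta_h$ are uniformly bounded on $\overline\Omega$. Suppose that $x_h\to x_0$ and that*
$$u_h(y)=h^{-2}\big(u(x_h+hy)-u(x_h)-h\nabla u(x_h)\cdot y\big)$$
*converges locally uniformly to a quadratic polynomial $P$ with $\Delta P=-b(x_0)$. Then $\Theta_h(x_h)-\Theta*\varphi_h(x_h)\to0$.*

*Proof.* The smooth even kernel $K_0=T\Phi*\varphi_1$ equals $T\Phi$ outside $B_1$ and annihilates affine functions. For any point $x_h$ it follows that
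$$\Big(\frac{I_hu-u}{h^2}-\Theta*\varphi_h\Big)(x_h)=\sum_z\Big(u_h(z)K(z)-\int_{z+[-1/2,1/2]^d}u_hK_0\Big),$$
where $z$ runs over the rescaled grid. Since $D^2u$ is bounded, the terms are $O((1+|z|)^{-d-1})$. Together with Lemma 3.2, this proves boundedness.

Choose $\phi\in C_c^\infty(\mathbb R^d)$ with $D^2\phi(x_0)=D^2P$. By dominated convergence, the sum differs by $o(1)$ from the corresponding sum for $\phi$. By (8),
$$\Delta I_h\phi=\Delta\phi+h^2\big(T\phi+\tfrac16\Delta^2\phi\big)+O(h^3),$$
and all terms are supported in a fixed ball. Convolution with $\Phi$ shows that the sum for $\phi$ tends to $\Delta\phi(x_0)/6=-b(x_0)/6$. $\square$

**Proposition 1.** *The functions $h^{-2}e$ and $Y_h$ are uniformly bounded on $\overline\Omega$, and $|e|\le Ch^2\operatorname{dist}(\cdot,\partial\Omega)$.*

*Proof.* Let $N=\max|e|$. In a fixed collar of $\partial\Omega$, the function $u$ is smooth and $f<u<g$. There $me\le0$, and so $-\Delta_h|e|\le Ch^2$ at the interior nodes. The exterior ball barrier gives
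$$|e|\le C(N+h^2)\operatorname{dist}(\cdot,\partial\Omega).\tag{10}$$

Suppose that $N/h^2\to\infty$ along a subsequence. For any nodes $z_h$, every limit of $e(z_h+h\,\cdot)/N$ is constant. If $z_h$ stays within $O(h)$ of $\mathbb R^d\setminus\Omega$, this follows from (10). Otherwise it follows from $|\Delta_he|\le C$ and Liouville's theorem on $\mathbb Z^d$. By Lemma 3.3 we conclude that
$$h^2Y_h(x)=e(\hat x)+o(N)\quad\text{uniformly in }x .$$

We have $e\le0$ where $m>0$, and $e(\hat x)\le Ch^2$ for $x\in\Lambda_g$. Thus $h^2Y_h\le o(N)$ on $Z_h\cup\Lambda_g\cup\partial\Omega_h$. In the rest of $\Omega_h$, (9) gives $\Delta Y_h\ge-Ch$. The maximum principle and (10) yield $e\le o(N)$ everywhere. By symmetry $-e\le o(N)$, which is a contradiction. $\square$

**Remark 1.** At the non-interior nodes of $\overline\Omega$ one may replace $U=u$ by relations $U(z)=\sum_{z'}c_{zz'}U(z')+c_z$. Here the sum is over the neighbours in $\overline\Omega$, $\sum_{z'}|c_{zz'}|\le c<1$, and $u$ must satisfy the relations up to $O(h^3)$. The Shortley–Weller scheme is of this kind. By Proposition 1, the solution of Problem 2 also satisfies them up to $O(h^3)$. The maximum principle then shows that the two solutions differ by $O(h^3)$, so our results apply to both.

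## 4. Local analysis

### 4.1. Problems on the whole lattice

Let $x_h\to x_0\in\Lambda_f$ with $v(x_h)=O(h^2)$, and put $\mu_0=\mu(x_0)$. Along a subsequence, $h^{-2}v(x_h+hy)\to v_\infty(y)$. In the same coordinates, $h^{-2}e$ and $m$ converge to bounded functions $E$ and $\bar m$ on a translate $\mathbb L$ of $\mathbb Z^d$. By (2) and (3), $V=v_\infty+E$ satisfies
$$\Delta_1V=\mu_0-\bar m,\qquad \bar m\ge0,\qquad [V]_-=M\bar m^k,\qquad \bar m\,[V]_+=0 .\tag{11}$$
Since $\bar m$ decreases as $V$ increases, $|V-V'|$ is discrete subharmonic for any two solutions.

Let $\xi_n$ be simple random walk on $\mathbb L$. By the Chung–Fuchs theorem, $\nu\cdot\xi_n$ visits every neighbourhood of every point of $\nu\cdot\mathbb L$ infinitely often.

**Lemma 4.1.** *Let $V=v_\infty+E$ solve (11), with $E$ bounded.*

1. *If $v_\infty=\frac{\mu_0}2(\nu\cdot y-s_0)^2+a$ with $a,\mu_0\ge0$, then $E$ is constant and $E\ge-\inf_{\mathbb L}v_\infty$.*
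2. *If $\mu_0>0$ and $v_\infty=\frac{\mu_0}2\operatorname{dist}(\nu\cdot y,J)^2$ for an interval $J$ of positive length, possibly unbounded, then $E\le0$.*
3. *If $\mu_0>0$ and $v_\infty=0$, then $E=-M\mu_0^k$ and $\bar m=\mu_0$.*

*Proof.* 1. Here $-\Delta_1E=\bar m$. Hence $E(\xi_n)$ is a bounded supermartingale and $\sum_n\bar m(\xi_n)<\infty$. Since $E\ge-M\bar m^k-v_\infty$, recurrence shows that $\lim E(\xi_n)\ge-\inf_{\mathbb L}v_\infty$. The same bound then holds for $E$. At a point with $\bar m>0$ we would have $E\le-v_\infty$, so $E$ would attain its minimum there, contrary to $\Delta_1E<0$. Thus $E$ is harmonic and bounded, and hence constant.

2. We have $\Delta_1v_\infty=\mu_0-\vartheta(\nu\cdot y)$, where
$$\vartheta(s)=\mu_0\sum_i\int\big[|\nu_i|-|t|\big]_+1_J(s+t)\,dt .$$
This continuous nonnegative function is positive at some point of $\nu\cdot\mathbb L$. Also $\Delta_1[E]_+\ge\vartheta1_{\{E>0\}}$, so the sum of the right side along the walk is finite. By recurrence, $E(\xi_n)\le0$ infinitely often. The bounded submartingale $[E]_+(\xi_n)$ therefore tends to zero, and $[E]_+=0$.

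3. Passing to a limit of translates, we may assume that $V$ attains its supremum. At that point $\bar m\ge\mu_0$, so $\sup V\le-M\mu_0^k$. The same argument gives $\inf V\ge-M\mu_0^k$. $\square$

**Lemma 4.2.** *Let $\mu_0>0$, and let $\nu$ be a unit vector not parallel to a vector of $\mathbb Z^d$. Let $V=\frac{\mu_0}2[\nu\cdot y]_+^2+E$ solve (11), with $E$ bounded. Then $E$ is a function of $s=\nu\cdot y$ which is determined by $\mu_0,\nu,M,k$, and*
$$\lim_{s\to\infty}E(s)=-\frac{\mu_0}{24}\sum_i\nu_i^4-\frac{M\mu_0^k}{k+1}.$$

*Proof.* Lemma 4.1(3), applied to limits of translates, shows that $V\to-M\mu_0^k$ uniformly as $s\to-\infty$. For two such solutions, $|V-V'|(\xi_n)$ is a bounded submartingale with lower limit zero. Thus the solution is unique.

The set $\nu\cdot\mathbb L$ is dense in $\mathbb R$. If $z_j\in\mathbb L$ and $\nu\cdot z_j$ converges, then uniqueness shows that $V(z_j+\cdot)$ converges. Hence $V(y)=P(\nu\cdot y)$ for a unique continuous function $P$. With $a_i=|\nu_i|$, it satisfies (11) on $\mathbb R$, with $\Delta_1$ replaced by
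$$LP(s)=\sum_i\big(P(s+a_i)-2P(s)+P(s-a_i)\big).$$

We next show that $E$ is Lipschitz. For $0<a\le1$ put $G=|P(\cdot+a)-P|$. Then $LG\ge0$. Moreover $LG\ge cG$ for $s\le-R$, with constants $c>0$ and $R$ independent of $a$. For $M>0$ this holds because $\bar m=([P]_-/M)^{1/k}$ has a negative derivative near $P=-M\mu_0^k$. For $M=0$ it holds because $\bar m\to\mu_0$ at $-\infty$, which forces $G=0$ there.

The function $\psi=d/c+[s+R+1]_+$ satisfies $L\psi\le c\psi$ for $s\le-R$, and $L\psi=0$ otherwise. The difference $G-2\mu_0a\psi$ is negative near $\pm\infty$, so the maximum principle gives $G\le2\mu_0a\psi$. Hence $E$ is Lipschitz on every left half-line. For large $s$ we have $LE=0$. The maximum principle for the bounded function $E(\cdot+a)-E$ then extends the Lipschitz bound to $\mathbb R$.

To identify the limit, we use the analogue of the first integral of a second order differential equation. Put
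$$\mathcal H(s)=\sum_i\Big(\int_{s-a_i}^s\big(P(t+a_i)-P(t)\big)P'(t)\,dt-\frac12\big(P(s)-P(s-a_i)\big)^2\Big).$$
Then $\mathcal H'=P'LP=(\mu_0-\bar m)P'$ and $\mathcal H(-\infty)=0$. If $M=0$, then $\bar mP'=0$ almost everywhere. In either case, integration gives
$$\mathcal H(s)=\mu_0P(s)+\frac{M\mu_0^{k+1}}{k+1}\quad\text{for large }s.\tag{12}$$

Let $s_j\to\infty$ be such that $E(s_j+\cdot)$ converges locally uniformly. The limit is bounded, continuous and $L$-harmonic. By Liouville's theorem and density, it is a constant $E_\infty$. Substituting $P=\frac{\mu_0}2s^2+E$ and using the Lipschitz bound, we find
$$\mathcal H(s_j)=\frac{\mu_0^2}2s_j^2-\frac{\mu_0^2}{24}\sum_ia_i^4+\mu_0s_jF(s_j)+o(1),$$
where
$$F(s)=\sum_i\int_{s-a_i}^s\big(E(t+a_i)-E(t)\big)\,dt .$$
For large $s$ we have $F'=LE=0$, and $F(s_j)\to0$. Thus $F=0$ for large $s$. Comparison with (12) gives the stated value of $E_\infty$. $\square$

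### 4.2. Limits at contact points

**Proposition 2.** *Let $x_0$ be a point of $\partial\Omega$ or a non-resonant point of $\Gamma$. If $x_h\in D$, $x_h\to x_0$ and $\operatorname{dist}(x_h,\partial D)/h\to\infty$, then $Y_h(x_h)\to(\gamma+\Theta)(x_0)$.*

*Proof.* Lemma 3.3 gives $\Theta_h(x_h)\to\Theta(x_0)$. It suffices to show that $h^{-2}e\to\gamma(x_0)$ along all sequences of nodes with the stated properties. For $x_0\in\partial\Omega$ this follows from Proposition 1.

Let $x_0\in\Gamma$ and $\eta>0$, and take $R$ large. By Lemma 4.2 and compactness there is a ball $B$ about $x_0$ such that, for small $h$,
$$|h^{-2}e-\gamma(x_0)|\le\eta$$
at the nodes of $B$ with $Rh\le\operatorname{dist}(\cdot,\Lambda)\le(R+1)h$. At the nodes of $B$ farther from $\Lambda$, Proposition 1 gives $m=0$, and so $|\Delta_he|\le Ch^2$.

Let $\psi$ be the exterior ball barrier for $D$ at $x_0$. The maximum principle gives $|h^{-2}e-\gamma(x_0)|\le\eta+C_B\psi$ at those nodes. Since $\psi(x_0)=0$, the claim follows. $\square$

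**Proposition 3.** *Let $x_0\in S_f$ be degenerate or flat.*

1. *If $x_h\to x_0$ and $(x_h,h)$ is sparse, then $Y_h(x_h)-h^{-2}e(\hat x_h)\to\Theta(x_0)$. If also $x_h\in Z_h$, then $\limsup Y_h(x_h)\le\Theta(x_0)$.*
2. *If $x_0$ is not resonant, then $\liminf Y_h(x_0)\ge\Theta(x_0)$.*
3. *If $\mathbb P_{x_0}(\zeta=0)=1$, then $\limsup Y_h(x_0)\le\Theta(x_0)$.*

*Proof.* 1. By sparseness, every limit of the functions $u_h$ in Lemma 3.3 has constant Laplacian $-b(x_0)$. Its Hessian is bounded, so it is a quadratic polynomial. Lemmas 3.2 and 3.3 give $\Theta_h(x_h)\to\Theta(x_0)$. Lemma 3.2 also shows that the Hessian is the same as for the constant sequence $x_h=x_0$.

Pass to a subsequence. If $v(x_h)/h^2\to\infty$, then the limit $E$ of $h^{-2}e$ is harmonic and bounded. If $v(x_h)/h^2$ is bounded, then $v_\infty$ is a nonnegative quadratic with Hessian $\mu_0\nu\nu^\top$, or zero Hessian when $\mu_0=0$, and Lemma 4.1(1) applies. In both cases $E$ is constant, so $I_he(x_h)-e(\hat x_h)=o(h^2)$. For $x_h\in Z_h$ we can choose $\hat x_h$ with $e(\hat x_h)\le0$.

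2. Take $x_h=x_0$. Then $\inf_{\mathbb L}v_\infty=0$, and Lemma 4.1(1) gives $E\ge0$.

3. Start $X$ at $x_0$, and stop it on leaving a small fixed ball. In this ball, (9) gives $\Delta Y_h\ge-Ch$ outside $Z_h$. The path enters $\Lambda^\circ$ immediately. By Lemma 4.1(3), each point of $\Lambda^\circ\cap\Lambda_f$ belongs to $Z_h$ for small $h$. Hence the hitting time of $Z_h$ tends to zero almost surely. If $x_0$ is degenerate, every sequence tending to it is sparse, and the claim follows from Itô's formula, part 1 and Fatou's lemma.

Let $x_0$ be flat, with normal $\nu$. The path may now reach $Z_h$ along sequences which are not sparse, so we stop it earlier. Fix a small $\theta>0$, and choose $r_\theta\le\theta$ with $\delta(x_0,t)\le\theta/2$ for $t\le r_\theta$. Let $\rho_h$ be the first time at which
$$X\in Z_h\qquad\text{or}\qquad\max_{h\le t\le r_\theta}\delta(X,t)=\theta ,$$
and put $x_h=X_{\rho_h}$. Then $x_h\to x_0$ almost surely, $\mathbb E\rho_h\to0$, and $Y_h(x_0)\le\mathbb EY_h(x_h)+o(1)$. Part 1 gives
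$$\limsup_h\big|Y_h(x_h)-h^{-2}e(\hat x_h)-\Theta(x_0)\big|\le\epsilon(\theta),$$
with a deterministic $\epsilon(\theta)\to0$ as $\theta\to0$. Indeed, a diagonal sequence of counterexamples would be sparse. It therefore suffices to show that every subsequence has a further subsequence along which, almost surely,
$$\limsup h^{-2}e(\hat x_h)\le0 .\tag{13}$$

*Tangential second differences.* Let $p\perp\nu$ be a unit vector. For a positive integer $R$ write
$$D_R\phi(x)=\phi(x+Rhp)-2\phi(x)+\phi(x-Rhp).$$
Near $x_0$ we have $\tilde m\ge0$ and
$$\Delta(h^{-2}v+Y_h)=h^{-2}(\mu-\tilde m)+O(h).$$
Hence $\Delta D_R(h^{-2}v+Y_h)\le C_R$ outside $Z_h$. Since $h^{-2}D_Rv(x_0)\to0$ and $Y_h$ is bounded, Itô's formula gives
$$\limsup_h\mathbb E\big[h^{-2}D_Rv(x_h)\big]\le C,$$
with $C$ independent of $R$.

Lemma 2.1, applied at the scale $\operatorname{dist}(x,\Lambda)$, shows that $D^2v(x)\ge-o(1)I$ as $x\to x_0$. For fixed $R'\le R$ this yields
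$$-o(1)\le h^{-2}D_{R'}v(x_h)\le\frac{R'}R\,h^{-2}D_Rv(x_h)+o(1).$$
Letting $h\to0$ and then $R\to\infty$, we see that $h^{-2}D_{R'}v(x_h)\to0$ in mean. Along a subsequence, almost surely,
$$h^{-2}D_Rv(x_h)\to0\quad\text{for all }R\text{ and all }p\text{ in a basis of }\nu^\perp .\tag{14}$$

*Proof of (13).* Fix such a path. If $x_h\in Z_h$, we choose $\hat x_h$ with $e(\hat x_h)\le0$. Otherwise $\delta(x_h,t_h)=\theta$ for some $t_h\ge h$, and necessarily $t_h\to0$. We may assume that $t_h^{-2}v(x_h+t_hy)$ converges to a convex solution $w$ whose contact set has interior points. We use the fact that a nonnegative convex function which is affine on a line is invariant in the direction of that line.

If $t_h/h$ is bounded, then (14) shows that $w$ depends only on $\nu\cdot y$. Lemma 4.1(2) gives (13).

Suppose that $t_h/h\to\infty$. Then $\{w=0\}$ has density $O(\theta)$ in every ball centred at $0$, so $w(0)>0$. By (14), the nonnegative harmonic function $\partial_p^2w$ vanishes at $0$. It therefore vanishes on the component of $\{w>0\}$ containing $0$. The line $\mathbb Rp$ cannot leave this component, since $w$ and $\nabla w$ both vanish on its boundary. Again $w$ depends only on $\nu\cdot y$, and its contact set contains a slab.

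Fix $\eta>0$ and $R$, and work in $B_{Rt_h}(x_h)$. By Lemma 2.1, $D^4v=o(t_h^{-2})$ on $D$. At scale $h$, the limits of $v$ at free boundary points are half-space solutions. Lemma 4.1(2) therefore gives $e\le\eta h^2$ within $2h$ of the free boundary, for small $h$.

It follows that $1_D[h^{-2}e-\eta]_+$ has discrete Laplacian at least $-o(t_h^{-2})$. Its upper limit at scale $t_h$ is subharmonic on $\mathbb R^d$, by the stability of monotone schemes [3]. This limit is bounded and nonnegative, and it vanishes on an open slab. Brownian motion hits the slab almost surely, so the limit is zero. Since $\eta$ is arbitrary, (13) follows. $\square$

## 5. Convergence analysis

We extend $e$ to $\Omega$ by taking its value at a nearest node.

**Theorem 5.1.** *Assume (A) and (2), and let the grid satisfy (N), which is true for almost every orientation. Then $h^{-2}(U-u)$ is uniformly bounded, and*
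$$h^{-2}(U-u)\longrightarrow W$$
*locally uniformly in $D$, almost everywhere in $\Omega$, and in $L^p(\Omega)$ for every $p<\infty$. On $\Lambda^\circ$, $W=-M|\mu|^k\operatorname{sgn}\mu$. On $D$, and almost everywhere on $S$, $W$ is given by (5), and the supremum and infimum there can be interchanged. In particular, $W$ is independent of the translations of the grids, and*
$$-\Delta W=Tu\ \text{ in }D,\qquad W=\gamma\ \text{ on }\Gamma,\qquad W=0\ \text{ on }\partial\Omega ,$$
*where the boundary values are limits from $D$.*

*Proof.* On $\Lambda^\circ$ the result is Lemma 4.1(3).

A set is *thin* at a point if Brownian motion started there does not hit it immediately. The points of $\Lambda$ at which $\Lambda$ is thin form a polar set [17]. Fix a starting point $x$ which either lies in $D$ or is a degenerate point at which $\Lambda$ is not thin. This covers almost every point outside $\Lambda^\circ$.

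Almost surely, $\Lambda$ is not thin at any of its points on the path, and every point of $S$ on the path is degenerate or flat. For $q>0$ put
$$t_q=\zeta\wedge\inf\{t\ge q:X_t\in\Lambda\}.$$
The law of $X$ at a fixed positive time is absolutely continuous. Thus (N) and the Markov property show that, almost surely, $X_\zeta$ and the points $X_{t_q}$ with rational $q$ are not resonant.

Write $\Psi=\gamma+\Theta$, and let $\bar\Theta$ be a continuous extension of $\Theta|_S$ to $\overline\Omega$. We shall prove
$$\limsup_hY_h(x)\le\sup_{\sigma\in\mathcal T_f}\inf_{\tau\in\mathcal T_g}\mathbb E_x\Psi(X_{\sigma\wedge\tau}).\tag{15}$$

*Step 1: the terminal time.* For small $r>0$ let
$$A_r=\{0<\operatorname{dist}(X_\zeta,S)\le r\}.$$
These events decrease to the empty event as $r\downarrow0$. Let $\zeta_h$ be the minimum of $\zeta$ and the hitting time of
$$\{y:\operatorname{dist}(y,S)\ge r,\ \operatorname{dist}(y,\Lambda^\circ\cup\partial\Omega)\le\sqrt h\}.$$

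If $\operatorname{dist}(X_\zeta,S)>r$, then $\zeta_h\to\zeta$. For small $h$ the path stays farther than $r$ from $S$ during $[\zeta_h,\zeta]$, and Proposition 2 applies to $X_{\zeta_h}$.

If $X_\zeta\in S$, then $\zeta_h=\zeta$ for small $h$. The strong Markov property gives $\mathbb P_{X_\zeta}(\zeta=0)=1$. We use Proposition 3(3) if $X_\zeta\in S_f$, and Proposition 3(2) for the upper obstacle if $X_\zeta\in S_g$. Thus, almost surely outside $A_r$,
$$\limsup_hY_h(X_{\zeta_h})\le\Psi(X_\zeta).\tag{16}$$

*Step 2: the discrete contact set.* Let $\rho_h$ be the minimum of $\zeta_h$ and the hitting time of $Z_h$. We claim that, almost surely outside $A_r$, along those $h$ for which $\rho_h<\zeta_h$,
$$\operatorname{dist}(X_{\rho_h},S_f)\to0,\qquad\limsup_h\,(Y_h-\bar\Theta)(X_{\rho_h})\le0 .\tag{17}$$

By Proposition 1, $v\le Ch^2$ on $Z_h$. The points of $Z_h$ at distance at least $r$ from $S$ are therefore within $O(h)$ of $\Lambda^\circ$. Consequently every limit point of $X_{\rho_h}$ lies on the path, in $\Lambda_f$, and within $r$ of $S$. Outside $A_r$ such a point belongs to $S_f$. By Proposition 3(1), it remains to prove that every convergent subsequence is sparse.

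If it is not sparse, then (6) holds. Brownian motion started at $X_{\rho_h}$ then has probability at least $c'>0$ of entering $\Lambda^\circ$ before it leaves the larger ball in (6). In that case it enters through a point of $\Gamma$ close to $S$. Hence
$$\sup_h\mathbb P_x(A_{r'}\mid\mathcal F_{\rho_h})\ge c'\quad\text{for every }r'>0,$$
where $(\mathcal F_t)$ is the Brownian filtration. By Doob's inequality and monotonicity in $r'$, the left side tends to zero almost surely as $r'\downarrow0$. This proves (17).

*Step 3: rounding stopping times.* For a stopping time $\rho\le\zeta$ and an integer $n$, put $\rho'=t_q$ with $q=(\lfloor n\rho\rfloor+1)/n$. Then $\rho\le\rho'\le\zeta$. For every $a>0$,
$$\lim_{n\to\infty}\ \sup_\rho\ \mathbb P_x\Big(\operatorname{dist}(X_\rho,\Lambda)\le\frac1n,\ \max_{\rho\le t\le\rho'}|X_t-X_\rho|>a\Big)=0 .\tag{18}$$

To see this, fix $s>0$. Let $p_n(y)$ be the probability that a path from $y$ avoids $\Lambda$ during $[1/n,s]$. These functions are continuous and decrease with $n$. They tend to zero wherever $\Lambda$ is not thin. By compactness of the path,
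$$\sup\{p_n(X_t):t\le\zeta,\ \operatorname{dist}(X_t,\Lambda)\le1/n\}\to0\quad\text{almost surely}.$$
The conditional probability of $\rho'-\rho>s$, given $\mathcal F_\rho$, is at most $p_n(X_\rho)$. Letting $n\to\infty$ and then $s\to0$ gives (18).

Proposition 3(2) for the upper obstacle also gives, almost surely,
$$\limsup_hY_h(X_{t_{j/n}})\le\Theta(X_{t_{j/n}})\quad\text{whenever }j\ge1\text{ and }X_{t_{j/n}}\in S_g .\tag{19}$$
For fixed $n$, each path has only finitely many distinct times $t_{j/n}$.

*Step 4: a strategy for the maximizer.* Let $\eta>0$, and choose $r$ with $\mathbb P_x(A_r)\le\eta$. Choose $a$ smaller than a quarter of each of $r$, $\operatorname{dist}(\Lambda_f,\Lambda_g)$ and $\operatorname{dist}(\Lambda,\partial\Omega)$. We also require that $\bar\Theta$ varies by at most $\eta$ over distance $a$. Then choose $n$ so that the probabilities in (18) are at most $\eta$. Define
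$$\sigma=\rho_h'\ \text{ if }\rho_h<\zeta_h\text{ and }X_{\rho_h'}\in S_f,\qquad \sigma=\zeta\ \text{ otherwise}.$$
Then $\sigma\in\mathcal T_f$. Let $\tau\in\mathcal T_g$ be arbitrary. Before $\rho_h$ the path avoids $Z_h\cup\Lambda^\circ$ and stays in $\Omega_h$. Hence (9) and Itô's formula give
$$Y_h(x)\le\mathbb E_xY_h(X_{\rho_h\wedge\tau'})+Ch .\tag{20}$$

For $h$ small, independently of $\tau$, we can discard an event of probability at most $4\eta$ so that the following hold. The event $A_r$ does not occur. The inequalities (16), (17) and (19) hold at this $h$ with error at most $\eta$. If $\zeta_h<\zeta$, the path stays farther than $r$ from $S$ on $[\zeta_h,\zeta]$. If $\tau<\zeta$, it moves by at most $a$ on $[\tau,\tau']$. If $\rho_h<\zeta_h$, then $X_{\rho_h}$ is within $a$ of $S_f$ and the path moves by at most $a$ on $[\rho_h,\rho_h']$.

On the remaining event there are three cases.

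- If $\tau<\rho_h$, the choice of $a$ gives $\tau'\le\rho_h$ and $X_{\tau'}\in S_g$. Here $\sigma\wedge\tau=\tau$, and (19) gives $Y_h(X_{\tau'})\le\Psi(X_\tau)+2\eta$.
- If $\rho_h\le\tau$ and $\rho_h<\zeta_h$, then $X_{\rho_h'}\in S_f$ and $\sigma=\rho_h'\le\tau$. By (17), $Y_h(X_{\rho_h})\le\Psi(X_\sigma)+2\eta$.
- If $\rho_h=\zeta_h\le\tau$, then $\sigma=\tau=\zeta$. By (16), $Y_h(X_{\rho_h})\le\Psi(X_\zeta)+\eta$.

Since $Y_h$ and $\Psi$ are bounded, (20) yields
$$Y_h(x)\le\mathbb E_x\Psi(X_{\sigma\wedge\tau})+C\eta\quad\text{for every }\tau\in\mathcal T_g .$$
This proves (15).

*Step 5: conclusion.* Exchanging the obstacles gives
$$\liminf_hY_h(x)\ge\inf_{\tau\in\mathcal T_g}\sup_{\sigma\in\mathcal T_f}\mathbb E_x\Psi(X_{\sigma\wedge\tau}).$$
The right side is at least that of (15). Hence the two are equal, and $Y_h(x)\to W(x)+\Theta(x)$.

At a degenerate point, Proposition 3(1) now gives $h^{-2}e(\hat x)\to W(x)$. On compact subsets of $D$, the functions $Y_h$ are bounded and $\Delta Y_h=O(h)$. Their convergence is therefore locally uniform, and the limit is harmonic. Lemma 3.3 and Liouville's theorem show that $Y_h(x)-h^{-2}e(\hat x)\to\Theta(x)$ locally uniformly in $D$.

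The $L^p$ convergence follows from Proposition 1. The boundary values follow from (5), because a path started near a point of $\Gamma\cup\partial\Omega$ ends near that point with probability close to one. $\square$

**Corollary 1.** *Under the assumptions of Theorem 5.1, let $U'$ be computed on the refined grid of size $h/2$ with penalty parameter $4^{1/k}\lambda$. Then*
$$\frac{4U'-U}3=u+o(h^2)$$
*uniformly over the common nodes in any compact subset of $D$.*

*Proof.* Both computations have the same $M$, and hence the same $W$. $\square$

## 6. Examples

In these examples $\Omega$ is the unit disc. The first shows that a contact set which exerts no force can change the leading error.

**Example 1.** Let $u=-x_1^4/2$, $b=-\Delta u$, $g=u+1$ and $f=u-(|x|^2-\frac14)^2$. Then $\Lambda^\circ$ is empty, $S=S_f$ is the circle $|x|=\frac12$, and (N) holds. Since $Tu=-1$, the payoff in (5) is $-\mathbb E_x\sigma$. The maximizer stops on first reaching the circle, so $W(0)=-\frac1{16}$ for every $M$. Without the lower obstacle the exact solution is the same, but the error coefficient at the origin is $-\frac14$.

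The next example shows that the mesh error and the penalty error need not add.

**Example 2.** Let $g=-Lx_1^4/2$ and $u=g-[|x|^2-\frac19]_+^2$. Choose a smooth $b$ which equals $-\Delta u$ for $|x|>\frac13$ and exceeds $-\Delta g$ for $|x|\le\frac13$. Choose a smooth $f$ which equals $u-(|x|^2-\frac49)^2$ near the circle $|x|=\frac23$ and is below $u$ elsewhere. Then $\Gamma=\{|x|=\frac13\}$, $S=S_f=\{|x|=\frac23\}$, and (N) holds.

Let $w_M$ solve $-\Delta w_M=Tu$ in $\frac13<|x|<1$ with boundary values $\gamma$. It is affine in $M$, and (5) becomes
$$W(x)=w_M(x)+\sup_{\sigma\in\mathcal T_f}\mathbb E_x\big[-w_M(X_\sigma)1_{\{\sigma<\zeta\}}\big].$$
For large $L$ we have $w_0<0$ on $S$, so $W>w_0$ when $M=0$. For large $M$ we have $w_M>0$ on $S$, so $W=w_M$. Thus $W$ is not affine in $M$. No expansion of the form $U=u+h^2w+\lambda^{-k}z+o(h^2+\lambda^{-k})$ can hold.

The last example shows that (N) cannot be omitted.

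**Example 3.** Take $u,b,g$ from Example 1 and $\lambda=\infty$. Let $f=u-2x_2^2-\phi(x_1)$, where $\phi\ge0$ is smooth and vanishes exactly on $[-\frac12,\frac12]$.

Suppose that the line $x_2=0$ lies midway between two grid lines. Then $u-f\ge h^2/2$ at all nodes. The unconstrained discrete solution has error between $-h^2/4$ and $0$, so it solves Problem 2. Hence $h^{-2}e\to(|x|^2-1)/4$.

Suppose instead that $x_2=0$ is a grid line. Then $h^{-2}e+(1-|x|^2)/4$ is nonnegative and discrete superharmonic, and it is at least $\frac3{16}$ on the contact segment. Its lower limit is therefore positive in $D$. If the two kinds of grid alternate, $h^{-2}e$ has no limit.

## 7. Conclusions

For data satisfying (A), almost every grid orientation, and $\lambda^{-k}/h^2$ tending to a finite limit, the power penalty scheme has an exact leading error term, whatever the shape of the contact set. Regular free boundary points give explicit Dirichlet data for this term. Singular and degenerate points give inequality constraints, which can make it nonlinear in $\lambda^{-k}/h^2$. Extrapolation with this ratio fixed removes the term off the contact set.

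The theorem gives no rate for the remainder. It does not cover variable coefficients, time-dependent problems, or nonsmooth data such as those in the examples of [20].

## References

[1] J. Andersson, E. Lindgren and H. Shahgholian, Optimal regularity for the no-sign obstacle problem, *Comm. Pure Appl. Math.*, **66** (2013), 245–262.

[2] C. Baiocchi, Estimations d'erreur dans $L^\infty$ pour les inéquations à obstacle, in *Mathematical Aspects of Finite Element Methods*, Lecture Notes in Math., **606**, Springer, 1977, 27–34.

[3] G. Barles and P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, *Asymptotic Anal.*, **4** (1991), 271–283.

[4] I. Blank, Sharp results for the regularity and stability of the free boundary in the obstacle problem, *Indiana Univ. Math. J.*, **50** (2001), 1077–1112.

[5] O. Bokanowski, S. Maroso and H. Zidani, Some convergence results for Howard's algorithm, *SIAM J. Numer. Anal.*, **47** (2009), 3001–3026.

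[6] L. A. Caffarelli, The obstacle problem revisited, *J. Fourier Anal. Appl.*, **4** (1998), 383–402.

[7] P. Dupuis and H. Wang, On the convergence from discrete to continuous time in an optimal stopping problem, *Ann. Appl. Probab.*, **15** (2005), 1339–1366.

[8] W. M. Feldman, Homogenization of the oscillating Dirichlet boundary condition in general domains, *J. Math. Pures Appl.*, **101** (2014), 599–622.

[9] M. Focardi, M. S. Gelli and E. Spadaro, Monotonicity formulas for obstacle problems with Lipschitz coefficients, *Calc. Var. Partial Differential Equations*, **54** (2015), 1547–1573.

[10] S. D. Howison, C. Reisinger and J. H. Witte, The effect of nonsmooth payoffs on the penalty approximation of American options, *SIAM J. Financial Math.*, **4** (2013), 539–574.

[11] D. Kinderlehrer and L. Nirenberg, Regularity in free boundary problems, *Ann. Scuola Norm. Sup. Pisa Cl. Sci.*, **4** (1977), 373–391.

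[12] J. Mateu, J. Orobitg and J. Verdera, Extra cancellation of even Calderón–Zygmund operators and quasiconformal mappings, *J. Math. Pures Appl.*, **91** (2009), 402–431.

[13] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, *J. Funct. Anal.*, **22** (1976), 130–185.

[14] R. H. Nochetto, Sharp $L^\infty$-error estimates for semilinear elliptic problems with free boundaries, *Numer. Math.*, **54** (1988), 243–255.

[15] R. H. Nochetto, E. Otárola and A. J. Salgado, Convergence rates for the classical, thin and fractional elliptic obstacle problems, *Philos. Trans. Roy. Soc. A*, **373** (2015), 20140449.

[16] A. Petrosyan, H. Shahgholian and N. Uraltseva, *Regularity of Free Boundaries in Obstacle-Type Problems*, American Mathematical Society, Providence, 2012.

[17] S. C. Port and C. J. Stone, *Brownian Motion and Classical Potential Theory*, Academic Press, New York, 1978.

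[18] D. G. Schaeffer, Some examples of singularities in a free boundary, *Ann. Scuola Norm. Sup. Pisa Cl. Sci.*, **4** (1977), 133–144.

[19] S. Wang, X. Q. Yang and K. L. Teo, Power penalty method for a linear complementarity problem arising from American option valuation, *J. Optim. Theory Appl.*, **129** (2006), 227–254.

[20] K. Zhang, X. Yang and S. Wang, Solution method for discrete double obstacle problems based on a power penalty approach, *J. Ind. Manag. Optim.*, **18** (2022), 1261–1274.
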